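\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Kl}{K^{\rm lin}}
\newcommand{\eg}{e_{\rm grad}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Completing the square gives a short proof of policy gradient convergence for nearly linear-quadratic regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Razaviyayn and Xu studied linear systems with a small kernel nonlinearity. Their main theorem says that the quadratic cost is strongly convex and smooth on a ball around a Riccati initialization, and that this ball contains the optimal policy. We give a short proof from one completion of squares and one stability estimate, without value functions or a formula for the policy gradient. The argument needs weaker smallness conditions, and it gives optimality among all gain matrices. The original statement lacks a factor of the radius of the initial distribution, and once that factor is restored its smallness conditions cannot be met. Our conditions can be met, and our theorem contains the corrected statement. Linear convergence of the zeroth-order policy gradient method follows with the original parameters.
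\end{abstract}

\section{Introduction}

Policy gradient methods find the optimal controller of the Linear Quadratic Regulator (LQR), although the cost is not convex in the gain \cite{fazel}. A small nonlinearity in the dynamics can create spurious local minima \cite{qu}, and then the starting point matters. Han, Razaviyayn and Xu \cite{hrx} considered systems in which both the dynamics and the policy are linear in the state and in a vector of kernels. Their main result \cite[Theorem 4.7]{hrx} places an explicit initial policy $\Kl$ and the optimal policy in one ball on which the cost is strongly convex and smooth. Convergence \cite[Theorem 4.8]{hrx} is a consequence.

The proof in \cite{hrx} expands the cost around an arbitrary policy $K$. It must therefore control a Lyapunov matrix, the gradient of a nonquadratic value function and two infinite-horizon correlation matrices, all depending on $K$. This takes nine lemmas, together with three more from \cite{fazel,qu}.

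\paragraph{Our Contributions.}
We expand only once, using the Riccati matrix. The cost becomes a constant, plus the squared norm of the deviation of the control from the feedback law $\Kl$, plus a small bilinear term. The time-zero term of the square supplies the strong convexity. One stability estimate, for one fixed matrix, bounds all the error terms. The same two facts locate the minimizer over \emph{all} gain matrices, whereas the argument in \cite{hrx} compares only policies in a prescribed stable set. This is Theorem~\ref{thm:landscape}.

Corollary~\ref{cor:hrx} recovers \cite[Theorem 4.7]{hrx}, with its exponents, its radius, and its convexity and smoothness constants. It is the printed statement when the radius $D_0$ of the initial distribution is at most one. For $D_0>1$ we insert a factor $1/D_0$, since the printed statement is false for large $D_0$. Section~\ref{sec:examples} gives the counterexample. It also shows that the corrected smallness conditions of \cite{hrx} are never satisfied, while ours hold whenever the nonlinear term in the dynamics is weak enough. Our proofs do not appeal to that inconsistency. All numbering and comments refer to the arXiv text of \cite{hrx}.

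\paragraph{Related Work.}
We draw on three lines of work.

First, the model, the initialization, the algorithm and the form of the results are from \cite{hrx}. That paper adapts the analysis of Qu, Yu, Low and Wierman \cite{qu}, who treated linear policies by the value-function method described above. We know of no other proof. Both papers obtain the strong convexity constant from the covariance at time zero, as we do. Chen and Agazzi \cite{chen} use a second-order expansion at the optimum for nonlinear policies with linear dynamics.

Second, our tools are classical. Completing the square with the Riccati matrix is the textbook verification argument for LQR \cite{anderson}. In the linear case it is the cost difference formula of \cite{fazel} at the optimal gain, and a cost difference at $\Kl$ also appears in the proof of \cite[Theorem 4.7(b)]{hrx}. Our stability estimate combines a discrete Gr\"onwall bound, as in \cite{qu}, with the small-gain argument \cite{desoer}. What we add is that these two tools suffice for the whole landscape theorem.

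Finally, the gradient estimator is that of Flaxman, Kalai and McMahan \cite{flaxman}. The passage from the landscape to convergence is standard. We follow the outline of \cite{qu,hrx}, with one concentration step in place of two.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm. For matrices, $\norm{\cdot}$ and $\norm{\cdot}_F$ are the operator and Frobenius norms. For sequences of vectors, $\ip{y}{z}=\sum_t y_t^\top z_t$ and $\norm{y}^2=\ip{y}{y}$, and matrices act term by term. A subscript $S$ denotes weighting by a positive definite matrix $S$, as in $|v|_S^2=v^\top Sv$.

\section{Problem Setup}\label{sec:setup}

Let $\phi:\R^n\to\R^d$ be a kernel basis and put $\psi(x)=(x^\top,\phi(x)^\top)^\top$. A policy $K=(K_1,K_2)\in\R^{p\times(n+d)}$ generates the trajectory
\begin{equation}\label{eq:dynamics}
x_{t+1}=Ax_t+C\phi(x_t)+Bu_t,\qquad u_t=-K\psi(x_t),\qquad x_0\sim\mathcal D,
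\end{equation}
and has the cost
\[
\cC(K)=\E\sum_{t=0}^\infty\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\in[0,\infty].
\]
For $c_1,c_2>1$ and $\rho_1\in(0,1)$, the admissible set of \cite{hrx} is
\[
\Omega=\big\{K:\ \norm{(A-BK_1)^t}\le c_1\rho_1^t\ \text{for all }t\ge1,\ \ \norm{C-BK_2}\le c_2\big\}.
\]

\section{The Algorithm}\label{sec:algorithm}

We recall the method of \cite{hrx}.

\paragraph{Zeroth-order Optimization Method.}
Put $\widehat D=p(n+d)$. Given $K$, draw independent matrices $U^1,\dots,U^J$ uniformly from the Frobenius sphere of radius $r$. Run the policy $K+U^j$ from a fresh initial state, and let $\widehat\cC_j$ be its total cost over the times $0,\dots,T$. The gradient estimate and the update are
\begin{equation}\label{eq:algo}
\widehat{\nabla\cC}(K)=\frac1J\sum_{j=1}^J\frac{\widehat D}{r^2}\,\widehat\cC_jU^j,\qquad
K^{(m+1)}=K^{(m)}-\eta\,\widehat{\nabla\cC}(K^{(m)}),\qquad K^{(0)}=\Kl .
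\end{equation}

\paragraph{Efficient Initialization.}
Let $P$ be the positive definite solution of the Riccati equation
\begin{equation}\label{eq:are}
P=Q+A^\top(P-PBS^{-1}B^\top P)A,\qquad S=R+B^\top PB,
\end{equation}
and set
\[
\Kl=S^{-1}B^\top P\,(A,C),\qquad A_0=A-B\Kl_1,\qquad C_0=C-B\Kl_2 .
\]
If $(A,B)$ is controllable and $Q,R\succ0$, then $P$ exists, is unique, and makes the spectral radius of $A_0$ less than one \cite{anderson}. Identifying $(A,B,C)$ from data is a separate step in \cite{hrx}, which we do not revisit.

\section{Main Results}\label{sec:main}

The following assumptions are those of \cite{hrx}, and they are in force throughout.

\begin{Assumption}
The map $\phi$ is differentiable and $\ell$-Lipschitz, its Jacobian is $\ell'$-Lipschitz, and $\phi(0)=0$.
\end{Assumption}

\begin{Assumption}
The pair $(A,B)$ is controllable, and $0\prec Q\preceq I$, $0\prec R\preceq I$.
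\end{Assumption}

\begin{Assumption}\label{ass:init}
Almost surely $|x_0|\le D_0$, and $\E[\psi(x_0)\psi(x_0)^\top]\succeq\sigma_xI$ with $\sigma_x>0$.
\end{Assumption}

Choose $c_1^{\rm lin},c_2^{\rm lin}>0$ and $\rho_1^{\rm lin}\in(0,1)$ such that $\norm{C_0}\le c_2^{\rm lin}$ and $\norm{A_0^t}\le c_1^{\rm lin}(\rho_1^{\rm lin})^t$ for $t\ge1$. As in \cite{hrx}, we require $c_1\ge2c_1^{\rm lin}$, $c_2\ge2c_2^{\rm lin}$ and $\rho_1\ge(1+\rho_1^{\rm lin})/2$, and we write
\begin{gather*}
\sigma=\lambda_{\min}(R+B^\top QB),\qquad \mu=\sigma_x\sigma,\qquad
\Gamma=\max\{\norm A,\norm B,\norm C,\norm{\Kl}_F,1\},\\
\Lambda(\delta)=\{K:\norm{K-\Kl}_F\le\delta\}.
\end{gather*}
We also use the abbreviations
\begin{gather*}
\kappa=\frac{c_1}{1-\rho_1},\qquad \gamma=\kappa\Gamma,\qquad X=\sqrt{c_1\kappa}\,D_0,\qquad \ell_*=\ell+\ell'X,\\
\omega=c_1\kappa\Gamma^3\norm{C_0}\ell_*,\qquad
h_0=c_1\kappa\Gamma^4X^2=\frac{\Gamma^4c_1^4D_0^2}{(1-\rho_1)^2},\qquad a=\frac1{100}.
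\end{gather*}
Here $X$ will bound the state sequence, $\gamma$ will bound the gain from controls to states, and $\omega$ measures the nonlinearity that remains in the closed loop under $\Kl$.

\subsection{Landscape Analysis}

\begin{Theorem}\label{thm:landscape}
Suppose that $\ell_*\le1$ and that $\delta>0$ satisfies
\begin{equation}\label{eq:window}
\frac{\omega\gamma X}{a\,\sigma\sqrt{\sigma_x}}\ \le\ \delta\ \le\ \frac a\gamma\sqrt{\frac{\mu}{h_0}} .
\end{equation}
Then
\begin{enumerate}[(a)]
\item $\Lambda(\delta)\subset\Omega$, and $\cC$ is $\mu$-strongly convex and $h$-smooth on $\Lambda(\delta)$, with $h=50h_0$;
\item $\cC$ has a unique minimizer $K^*$ over $\R^{p\times(n+d)}$, and $K^*\in\Lambda(\delta/3)$.
\end{enumerate}
\end{Theorem}

Write $\Delta=K-\Kl$, $\phi_t=\phi(x_t)$, $\psi_t=\psi(x_t)$ and $v_t=\Delta\psi_t$. The dynamics \eqref{eq:dynamics} become
\begin{equation}\label{eq:loop}
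x_{t+1}=A_0x_t+C_0\phi_t-Bv_t .
\end{equation}
The proof rests on two facts, whose short proofs are deferred to Section~\ref{sec:proofs}. By Lemma~\ref{lem:square}, every square-summable trajectory satisfies
\begin{equation}\label{eq:square}
\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)=x_0^\top Px_0+\norm v_S^2+\ip{\psi}{W\phi},
\end{equation}
where the matrix $W$ does not depend on $K$, and
\begin{equation}\label{eq:SW}
S\succeq\sigma I,\qquad \norm SX^2\le2h_0,\qquad \norm W\ell_*\le3\omega .
\end{equation}
By Lemma~\ref{lem:gain}, if $|y_{t+1}-A_0y_t|\le|y_t|/(2\kappa)+b_t$ for all $t$, then
\begin{equation}\label{eq:gain}
|y_t|\le c_1\rho_1^t|y_0|\quad\text{when }b=0,\qquad\text{and}\qquad \norm y\le\kappa\norm b\quad\text{when }y_0=0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Since $\ell\le1$, the map $\psi$ is $2$-Lipschitz. Since $\kappa>2$, $\sigma\le2\Gamma^2\le\gamma^2$ and $\sigma_x\le D_0^2\le X^2$, we have $\mu\le\sigma X^2\le h_0$. Hence \eqref{eq:window} gives
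\begin{equation}\label{eq:small}
h_0\gamma^2\delta^2\le a^2\mu,\qquad
\omega\gamma^2X^2\le a^2\mu\sqrt{\sigma X^2/h_0}\le a^2\mu .
\end{equation}
In particular, $\gamma\delta\le a$ and $\omega\le a^2\sigma/\gamma^2\le a^2$, so that
\begin{equation}\label{eq:loopgain}
\norm{C_0}\ell_*+4\Gamma\delta\le\frac{a^2+4a}{\kappa}\le\frac1{2\kappa}.
\end{equation}

\emph{Stability.} Let $\norm\Delta_F<2\delta$. By \eqref{eq:loopgain}, the first bound in \eqref{eq:gain} applies to $y_{t+1}=(A-BK_1)y_t$. Moreover, $\norm{C-BK_2}\le c_2/2+2\Gamma\delta\le c_2$. Thus $K\in\Omega$. The same bound applies to \eqref{eq:loop} and gives
\begin{equation}\label{eq:decay}
|x_t|\le c_1\rho_1^tD_0,\qquad \norm x\le X .
\end{equation}

\emph{Derivatives of the trajectory.} Fix $x_0$, and restrict all sequences to a finite horizon $0\le t\le N$. Let $\Delta=\Delta(s)$ move along a line inside the ball $\norm\Delta_F<2\delta$, with velocity $Z$, where $\norm Z_F=1$. Dots denote derivatives in $s$. Each $x_t$ and $\phi_t$ is a finite composition of maps with locally Lipschitz derivatives. So second derivatives exist for almost every $s$, and difference quotients of $\dot\phi_t=\nabla\phi(x_t)\dot x_t$ give
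\begin{equation}\label{eq:chain}
|\ddot\phi_t|\le\ell|\ddot x_t|+\ell'|\dot x_t|^2,\qquad
|\ddot\psi_t|\le2|\ddot x_t|+\ell'|\dot x_t|^2 .
\end{equation}
We have $\dot v=Z\psi+\Delta\dot\psi$ and $\ddot v=2Z\dot\psi+\Delta\ddot\psi$. Differentiating \eqref{eq:loop} and using \eqref{eq:loopgain}, we get
\[
|\dot x_{t+1}-A_0\dot x_t|\le\frac{|\dot x_t|}{2\kappa}+\Gamma\min\{|\dot v_t|,|\psi_t|\},\qquad
|\ddot x_{t+1}-A_0\ddot x_t|\le\frac{|\ddot x_t|}{2\kappa}+\frac{|\dot x_t|^2}{2\kappa X}+4\Gamma|\dot x_t| .
\]
Since $\dot x_0=\ddot x_0=0$, the second bound in \eqref{eq:gain} yields
\begin{equation}\label{eq:derivs}
\norm{\dot x}\le\gamma\norm{\dot v},\qquad \norm{\dot x}\le2\gamma X,\qquad
\norm{\ddot x}\le\frac{\norm{\dot x}^2}{2X}+4\gamma\norm{\dot x}\le10\gamma^2X .
\end{equation}
Together with \eqref{eq:chain}, this gives, entry by entry,
\begin{equation}\label{eq:features}
\begin{aligned}
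\big(\norm\phi,\norm{\dot\phi},\norm{\ddot\phi}\big)&\le\ell_*X\,(1,\,2\gamma,\,10\gamma^2),\\
\big(\norm\psi,\norm{\dot\psi},\norm{\ddot\psi}\big)&\le2X\,(1,\,2\gamma,\,10\gamma^2).
\end{aligned}
\end{equation}

\emph{Part (a).} Put $F(s)=\norm v_S^2+\ip\psi{W\phi}$ and $q=\sigma_x\norm{S^{1/2}Z}_F^2$. By \eqref{eq:SW}, $\mu\le q\le2h_0$. For almost every $s$,
\[
\ddot F-2\norm{\dot v}_S^2=4\ip v{Z\dot\psi}_S+2\ip v{\Delta\ddot\psi}_S
+\Big[\ip{\ddot\psi}{W\phi}+2\ip{\dot\psi}{W\dot\phi}+\ip\psi{W\ddot\phi}\Big].
\]
We bound the three terms on the right by means of \eqref{eq:SW}, \eqref{eq:small}, \eqref{eq:derivs} and \eqref{eq:features}. For the first,
\[
\norm v_S\le4\delta\sqrt{2h_0}\le6a\sqrt\mu/\gamma,\qquad
\norm{Z\dot\psi}_S\le2\sqrt{q/\sigma_x}\,\norm{\dot x}\le2\gamma\sqrt{q/\mu}\,\norm{\dot v}_S ,
\]
so its absolute value is at most $48a\sqrt q\,\norm{\dot v}_S\le(q+\norm{\dot v}_S^2)/4$. The second and third are at most $640h_0\gamma^2\delta^2$ and $168\omega\gamma^2X^2$ in absolute value, for a total of at most $808a^2\mu\le q/4$. Therefore
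\[
\big|\ddot F-2\norm{\dot v}_S^2\big|\le\tfrac12\big(\norm{\dot v}_S^2+q\big).
\]
Now $\dot v_0=Z\psi(x_0)$, while $\norm{\dot v}\le2X+8\gamma\delta X\le3X$ gives $\norm{\dot v}_S^2\le18h_0$. Thus
\[
\mu(x_0):=\tfrac32|Z\psi(x_0)|_S^2-\tfrac12q\ \le\ \ddot F\ \le\ h .
\]
As $\dot F$ is locally Lipschitz, both $F-\mu(x_0)s^2/2$ and $hs^2/2-F$ are convex in $s$. Convexity is preserved when we let $N\to\infty$ and take expectations. Assumption~\ref{ass:init} gives $\E|Z\psi(x_0)|_S^2\ge q$, so $\E\mu(x_0)\ge q\ge\mu$. The line was arbitrary, so by \eqref{eq:square},
\begin{equation}\label{eq:convex}
\cC-\tfrac\mu2\norm\cdot_F^2\quad\text{and}\quad\tfrac h2\norm\cdot_F^2-\cC\quad\text{are convex on }\{K:\norm{K-\Kl}_F<2\delta\}.
\end{equation}
The first statement is strong convexity. The second then gives $h$-smoothness, by a standard fact recalled in Lemma~\ref{lem:convex}.

\emph{Part (b).} Return to the infinite horizon, and let $K$ be any matrix with $\cC(K)\le\cC(\Kl)$. This cost is finite and $Q\succ0$, so $\E\norm x^2$ and $V^2:=\E\norm v^2$ are finite. Let $\bar x$ be the trajectory of $\Kl$ from the same $x_0$. Subtracting the two copies of \eqref{eq:loop} and applying \eqref{eq:gain} gives $\norm{x-\bar x}\le\gamma\norm v$. The values of $\ip\psi{W\phi}$ on the two trajectories therefore differ by at most
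\[
2\ell\norm W\,\norm{x-\bar x}\,\big(\norm x+\norm{\bar x}\big)\le6\omega\gamma\norm v\,\big(2X+\gamma\norm v\big).
\]
By \eqref{eq:square} and $\omega\gamma^2\le a^2\sigma$,
\[
0\ge\cC(K)-\cC(\Kl)\ge\tfrac\sigma2V^2-12\omega\gamma XV .
\]
Hence $V\le24\omega\gamma X/\sigma\le24a\delta\sqrt{\sigma_x}$. But $V^2\ge\E|\Delta\psi(x_0)|^2\ge\sigma_x\norm\Delta_F^2$, so $K\in\Lambda(\delta/3)$. On this compact ball $\cC$ is continuous and strongly convex. Its unique minimizer there is thus the unique global minimizer.
\end{proof}

To obtain the form stated in \cite{hrx}, it remains to check that the radius used there satisfies \eqref{eq:window}.

\begin{Corollary}\label{cor:hrx}
Put $\bar D=\max\{1,D_0\}$ and
\begin{equation}\label{eq:hrxdelta}
\delta=\frac a{\bar D}\cdot\frac{(1-\rho_1)^4\sigma_x\sigma}{(c_1+c_2)c_1^6\Gamma^2D_0}.
\end{equation}
The hypotheses of Theorem~\ref{thm:landscape}, and hence (a) and (b), hold for this $\delta$ whenever
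\begin{equation}\label{eq:weak}
\ell_*\le\frac1{c_1^3\Gamma^2},\qquad
\norm{C_0}\ell_*\le\frac{a^2}{\bar D}\cdot\frac{(1-\rho_1)^7(\sigma_x\sigma)^2}{(c_1+c_2)c_1^7\Gamma^6D_0^3}.
\end{equation}
In particular, they hold whenever
\begin{equation}\label{eq:hrx}
\ell\le\frac{a^2}{\bar D}\cdot\frac{(1-\rho_1)^7(\sigma_x\sigma)^2}{(c_1+c_2)c_2c_1^7(1+\Gamma)^8D_0^3},\qquad
\ell'\le\frac{a^2}{\bar D}\cdot\frac{(1-\rho_1)^8(\sigma_x\sigma)^2}{(c_1+c_2)^2c_2^2c_1^{16}(1+\Gamma)^6D_0^4}.
\end{equation}
\end{Corollary}

Apart from the factor $1/\bar D$, these are the radius \eqref{eq:hrxdelta} and the hypotheses \eqref{eq:hrx} of \cite[Theorem 4.7]{hrx}, with the absolute constants made explicit.

\begin{proof}
Put $\theta=\mu/D_0^2$ and $\lambda=D_0/\bar D\le1$, so that $\delta=a\lambda\theta/((c_1+c_2)c_1^2\kappa^4\Gamma^2)$. We have $X\le\kappa D_0$ and $\sigma_x\le\E|\phi(x_0)|^2\le\ell^2D_0^2$. Under \eqref{eq:weak}, the left side of \eqref{eq:window} is therefore at most
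\[
\frac{c_1\kappa^3\Gamma^4\ell}{a\theta}\,\norm{C_0}\ell_*\le c_1^3\ell\,\delta\le\delta .
\]
The right side equals $a\sqrt\theta/(c_1\kappa^2\Gamma^3)$, and the ratio of $\delta$ to it is at most $\Gamma\sqrt\theta/2\le\Gamma^2\ell\le1$.

Under \eqref{eq:hrx}, each of $\ell$ and $\ell'X$ is at most $a^2\lambda\theta^2/((c_1+c_2)c_2\kappa^7(1+\Gamma)^6)$. Since $\theta\le\sigma\le(1+\Gamma)^2$ and $\norm{C_0}\le c_2/2$, both parts of \eqref{eq:weak} follow.
\end{proof}

\subsection{Convergence Analysis}

The next result has the parameters of \cite[Theorem 4.8]{hrx}, except that one of the two lower bounds on $J$ imposed there is not needed. Its proof uses Lemma~\ref{lem:estimate} on the accuracy of the gradient estimate.

\begin{Theorem}\label{thm:conv}
Assume the hypotheses of Theorem~\ref{thm:landscape}. Let $\epsilon>0$, $\nu\in(0,1)$ and $0<\eta\le1/h$, and put
\[
\eg=\min\Big\{\frac{\delta\mu}6,\ \frac\mu2\sqrt{\frac\epsilon{2h}}\Big\},\qquad
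C_{\max}=\frac{24(1+\Gamma)^2c_1^2D_0^2}{1-\rho_1}.
\]
Suppose that $0<r\le\min\{\delta/3,\eg/(3h)\}$ and that the positive integers $M,T,J$ satisfy
\[
M\ge\frac2{\eta\mu}\log\Big(\frac\delta3\sqrt{\frac{2h}\epsilon}\Big),\qquad
T\ge\frac1{1-\rho_1}\log\frac{6\widehat DC_{\max}}{\eg r},\qquad
J\ge\frac{144\widehat D^2C_{\max}^2}{\eg^2r^2}\log\frac{4\widehat DM}\nu .
\]
Then the iterates \eqref{eq:algo} satisfy $\cC(K^{(M)})-\cC(K^*)<\epsilon$ with probability at least $1-\nu$.
\end{Theorem}

\begin{proof}
By \eqref{eq:convex}, Lemma~\ref{lem:convex} applies to $\frac12\norm\cdot_F^2-\eta\cC$ with $L=1-\eta\mu$. So the map $K\mapsto K-\eta\nabla\cC(K)$ is $(1-\eta\mu)$-Lipschitz on $\Lambda(\delta)$, and it fixes $K^*$.

Put $d_m=\norm{K^{(m)}-K^*}_F$, so that $d_0\le\delta/3$. If $d_m\le\delta/3$, then $K^{(m)}\in\Lambda(2\delta/3)$. By Lemma~\ref{lem:estimate}, with conditional probability at least $1-\nu/M$,
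\[
d_{m+1}\le(1-\eta\mu)d_m+\eta\eg\le\delta/3 .
\]
With probability at least $1-\nu$ this holds at all $M$ steps. In that case
\[
d_M\le\exp(-\eta\mu M)\,\frac\delta3+\frac{\eg}\mu\le\frac32\sqrt{\frac\epsilon{2h}},
\]
and $\cC(K^{(M)})-\cC(K^*)\le hd_M^2/2<\epsilon$.
\end{proof}

\section{Examples and Scope of the Hypotheses}\label{sec:examples}

This section explains why we changed the hypotheses of \cite{hrx}. No proof depends on it.

\paragraph{The printed statement fails for large $D_0$.}
Take $n=p=d=1$, $A=C=0$, $B=Q=R=1$ and $\phi(x)=D_0\sin(x/D_0)$, with $x_0$ uniform on $[-D_0,D_0]$. Then $\Kl=0$, $\Gamma=1$, $\sigma=2$, $\ell=1$ and $\ell'=1/D_0$. We may take $c_1=c_2=2$, $\rho_1=3/4$, and $\sigma_x$ equal to a fixed positive multiple of $D_0^2$.

Without the factor $1/\bar D$, the first bound in \eqref{eq:hrx} grows linearly in $D_0$ and the second is constant. So both hold for large $D_0$, whatever absolute constants are chosen. The radius also grows linearly, whereas $\Omega\subset[-2,2]^2$. Hence $\Lambda(\delta)\not\subset\Omega$. The discrepancy can be traced in \cite{hrx}: the radius is derived as $\mu/(12C_1C_E)$, where $C_1$ contains $D_0^2$, but is then written with $D_0$.

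\paragraph{The conditions \eqref{eq:hrx} cannot be met.}
Shrinking $\phi$ also shrinks $\sigma_x$, since $0<\sigma_x\le\min\{1,\ell^2\}D_0^2\le\ell D_0^2$. Comparing \eqref{eq:hrx} with \eqref{eq:hrxdelta} gives
\[
\ell\le a\delta\sigma_x/D_0^2\le a\delta\ell,
\]
that is, $\delta\ge100$. But the radius \eqref{eq:hrxdelta} is less than one. The bound $\delta\ge100$ also holds if $1/\bar D$ is deleted from both formulas, while the proof in \cite{hrx} uses $\delta\le1$. So, with these constants, the factor $1/\bar D$ removes no system to which that proof applies.

\paragraph{The conditions \eqref{eq:window} and \eqref{eq:weak} can be met.}
Fix any system satisfying the assumptions, and replace $C$ by $\tau C$ with $0<\tau\le1$. Then $C_0$ is multiplied by $\tau$, $\Gamma$ does not increase, and $c_1,c_2,\rho_1$ may be kept fixed. Multiply $\phi$ by a fixed positive constant so that $\ell_*\le1/(c_1^3\Gamma^2)$; the resulting $\sigma_x$ does not depend on $\tau$. Then \eqref{eq:weak}, and hence \eqref{eq:window}, holds for all small $\tau$.

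This also covers the case that motivates \cite{hrx}, in which $C$ is fixed and the kernel $\tau\phi$ is small. That is the same system, and our theorems apply to it in the policy coordinates $(K_1,\tau K_2)$.

\section{Proofs}\label{sec:proofs}

\subsection{Lemmas for Theorem~\ref{thm:landscape}}

Write $\rho_0=\rho_1^{\rm lin}$. The choice of $c_1$ and $\rho_1$ gives
\begin{equation}\label{eq:A0}
\norm{A_0^t}\le c_1\rho_0^t\quad(t\ge0),\qquad \rho_1-\rho_0\ge1-\rho_1,\qquad
\sum_{t\ge0}\norm{A_0^t}\le\frac{c_1}{1-\rho_0}\le\frac\kappa2 .
\end{equation}

\begin{Lemma}[Completion of Squares]\label{lem:square}
Let $W=(2A,C)^\top PC_0$. Then \eqref{eq:square} holds for every square-summable trajectory of \eqref{eq:dynamics}, and \eqref{eq:SW} holds.
\end{Lemma}

\begin{proof}
Put $\Pi=P-PBS^{-1}B^\top P$ and $z=Ax_t+C\phi_t$. Then $x_{t+1}=z+Bu_t$ and $u_t+S^{-1}B^\top Pz=-v_t$. Completing the square in $u_t$ gives
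\[
u_t^\top Ru_t+x_{t+1}^\top Px_{t+1}=|v_t|_S^2+z^\top\Pi z .
\]
We have $A^\top\Pi A=P-Q$ by \eqref{eq:are}, and $\Pi C=PC_0$ by the definition of $\Kl_2$. Hence
\[
z^\top\Pi z=x_t^\top(P-Q)x_t+\psi_t^\top W\phi_t .
\]
Summing over $t$ and using $x_t\to0$ proves \eqref{eq:square}.

The Riccati equation can also be written as $P=Q+(\Kl_1)^\top R\Kl_1+A_0^\top PA_0$. Thus $P\succeq Q$, which gives $S\succeq\sigma I$. Iterating and using \eqref{eq:A0}, we get $\norm P\le2\Gamma^2\sum_t\norm{A_0^t}^2\le c_1\kappa\Gamma^2$. So $\norm S\le2c_1\kappa\Gamma^4$ and $\norm W\le3c_1\kappa\Gamma^3\norm{C_0}$, which completes \eqref{eq:SW}.
\end{proof}

\begin{Lemma}[Stability]\label{lem:gain}
Suppose that $y_{t+1}=A_0y_t+w_t$, where $|w_t|\le|y_t|/(2\kappa)+b_t$ and $b_t\ge0$. Then \eqref{eq:gain} holds on any finite or infinite horizon.
\end{Lemma}

\begin{proof}
We have $y_t=A_0^ty_0+\sum_{k<t}A_0^{t-1-k}w_k$. Let $b=0$. The first bound is clear for $t=0$. For $t\ge1$, induction and $c_1^{\rm lin}\le c_1/2$ give
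\[
|y_t|\le\frac{c_1}2\rho_1^t|y_0|+\frac{c_1^2|y_0|}{2\kappa}\sum_{k<t}\rho_0^{t-1-k}\rho_1^k\le c_1\rho_1^t|y_0|,
\]
because the sum is at most $\rho_1^t/(1-\rho_1)$ by \eqref{eq:A0}.

Now let $y_0=0$. On a finite horizon, Young's convolution inequality gives $\norm y\le\frac\kappa2\norm w\le\frac14\norm y+\frac\kappa2\norm b$. Hence $\norm y\le\kappa\norm b$, and the infinite horizon follows in the limit.
\end{proof}

\begin{Lemma}\label{lem:convex}
If $f$ and $\frac L2|\cdot|^2-f$ are convex on an open convex subset of a Euclidean space, then $f$ is differentiable there and $\nabla f$ is $L$-Lipschitz.
\end{Lemma}

\begin{proof}
At a point $z$, any subgradients of the two functions sum to $Lz$. So the subgradient of $f$ is unique everywhere, and $f$ is continuously differentiable. The mollifications of $f$ have Hessians between $0$ and $LI$. Their gradients are thus $L$-Lipschitz, and they converge to $\nabla f$.
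\end{proof}

\subsection{Lemma for Theorem~\ref{thm:conv}}

\begin{Lemma}[Gradient Estimation]\label{lem:estimate}
In the setting of Theorem~\ref{thm:conv}, let $K\in\Lambda(2\delta/3)$. Then $\norm{\widehat{\nabla\cC}(K)-\nabla\cC(K)}_F\le\eg$ with probability at least $1-\nu/M$.
\end{Lemma}

\begin{proof}
Each $K+U^j$ lies in $\Lambda(\delta)$ and has norm at most $1+\Gamma$. By \eqref{eq:decay}, its cost at time $t$ is at most $5(1+\Gamma)^2c_1^2D_0^2\rho_1^{2t}$. So its total cost from time $t$ onward is at most $C_{\max}\rho_1^t$. In particular, $\widehat{\nabla\cC}(K)$ is an average of $J$ independent, identically distributed matrices of Frobenius norm at most $\beta=\widehat DC_{\max}/r$.

By the divergence theorem, $\widehat Dr^{-2}\,\E[\cC(K+U^j)U^j]$ is the average of $\nabla\cC$ over the ball of radius $r$ around $K$; see \cite{flaxman}. Smoothness and the choice of $r$ and $T$ then give
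\[
\norm{\E\widehat{\nabla\cC}(K)-\nabla\cC(K)}_F\le hr+\beta\rho_1^T\le\eg/3+\eg/6 .
\]
Let $\xi=\norm{\widehat{\nabla\cC}(K)-\E\widehat{\nabla\cC}(K)}_F$. By independence, $\E\xi\le\beta/\sqrt J\le\eg/12$. McDiarmid's inequality \cite{mcdiarmid} says that a function of $J$ independent variables, which changes by at most $c$ when one variable is changed, exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/(Jc^2))$. We apply it to $\xi$ with $c=2\beta/J$ and $s=\eg/4$:
\[
\mathbb P(\xi>\eg/3)\le\exp\Big(-\frac{J\eg^2}{32\beta^2}\Big)\le\frac\nu M .
\]
Adding the bounds on the bias and on $\xi$ proves the lemma.
\end{proof}

\section{Conclusions}

The landscape theorem for nearly linear-quadratic regulators follows from the Riccati identity \eqref{eq:square} and the stability estimate \eqref{eq:gain}. The proof shows that the quantity which must be small relative to the initial covariance is the closed-loop nonlinearity $(C-B\Kl_2)\phi$, rather than the kernel $\phi$ alone. With this hypothesis the theorem applies to all sufficiently weak nonlinearities, and the policy gradient method converges to the best policy of the form $u=-K\psi(x)$. We have not tried to optimize the range \eqref{eq:window}.

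\end{document}
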